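# Sparse Controllability Backbones Need Not Exist, Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllability backbone of an undirected leader-follower network is an edge set whose survival keeps the dimension $\gamma$ of strong structural controllability from decreasing, whichever other edges fail. We show that some networks have no sparse backbone, even if one accepts the loss of almost all controllability. For edge weights of arbitrary sign and any fixed $\varepsilon>0$, we construct single-leader networks with $n$ vertices, $\Theta(n^2)$ edges and $\gamma\ge(1-\varepsilon)n$. Apart from $O(n)$ exceptions, deleting any one edge lowers $\gamma$ to at most $4$. For Laplacian dynamics with positive weights, two leaders give the same phenomenon, with a fall from at least $n/10$ to at most $8$. For weights of arbitrary sign, we also determine the worst-case size of a minimum backbone for every value of $\gamma$, up to a constant factor. In that model, finding a minimum backbone is $\Sigma_2^p$-hard and NP-hard to approximate within $n^{2-\varepsilon}$, already with one leader.

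## I. Introduction

The part of a networked system that can be steered from a few leaders depends on which links are present. If links can fail and protecting them is costly, a designer wants a small set of links that secures controllability by itself. A spanning tree does this for connectivity.

Ahmad, Abbas and Shabbir [1] formalized this goal as the *controllability backbone* problem. Their measure is the dimension $\gamma$ of strong structural controllability (SSC), the least rank of the controllability matrix over all admissible weights. They asked for a smallest edge set such that every subgraph containing it has dimension at least $\gamma$. For a network with $n$ vertices, $m$ leaders and $\gamma=n$, they found an optimal backbone with $n-m$ edges. For $\gamma<n$, they preserved two lower bounds instead, one from zero forcing [2] and one from distances [3]. This leaves open whether the true dimension, or even a fixed fraction of it, can always be secured with few edges.

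This paper answers that question negatively. We treat the *signed model* of [1], with arbitrary nonzero edge weights and a free diagonal, and the *Laplacian model* with positive weights. The contributions are as follows.

1. We construct networks with $\Theta(n^2)$ edges in which all but $O(n)$ edges are individually indispensable: deleting one takes the dimension from linear in $n$ to a constant. One leader suffices in the signed model, and two in the Laplacian model (Theorem IV.3, the main result).

2. In both settings, the effect of edge failures can be prescribed. Any family of subsets of a designated edge set can be made exactly the family of subsets whose failure causes such a collapse (Theorems IV.1 and IV.2).

3. In the signed model, a minimum backbone has $\gamma-m$ edges if $\gamma\le3$ or $\gamma=n$. For every other value of $\gamma$, its worst-case size over all graphs and leader sets is $\Theta(n^2)$ (Theorem V.3).

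4. The minimum backbone problem is $\Sigma_2^p$-hard in both models. In the signed model this holds with one leader, and so does NP-hardness of approximation within $n^{2-\varepsilon}$ (Theorem V.4).

Besides [1], the closest work is that of Mousavi, Haeri and Mesbahi [4], who determined the largest freely removable edge sets of fully controllable networks. The two lower bounds are compared and computed in [5], [6], and edge additions that preserve the distance bound are studied in [7]. The complexity of edge modifications for weak structural controllability is treated in [8], and [9] surveys sparsity in control. Our results concern the exact dimension, so they limit every method of building backbones.

The proofs borrow several classical ideas. These are polynomial descriptions of linear systems [10], the unique-neighbor argument behind zero forcing, the Wheatstone bridge, and the doubling of vertices to remove negative weights [11]. The main result is similar in spirit to Dirac's dense color-critical graphs [12].

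Section II states the problem and two basic tools. Section III encodes Boolean formulas in graphs, and Section IV proves the main result. Section V studies minimum backbones. Section VI discusses sharpness, and Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Notations and System

A *network* is a simple undirected graph $G=(V,E)$ on $n$ vertices with a set $V_\ell$ of $m\ge1$ leaders. The other vertices are followers. We write $G-F$ for the network with the edges in $F$ deleted, $[h]=\{1,\dots,h\}$, $e_v$ for a standard basis vector, and $\mathbf 1_A$ for the indicator vector of $A$. The dynamics are
$$\dot x(t)=Mx(t)+Hu(t),$$
where the columns of $H$ are the vectors $e_\ell$, $\ell\in V_\ell$.

The family $\mathcal M(G)$ consists of the real symmetric matrices whose off-diagonal entries are nonzero exactly on the edges. The subfamily $\mathcal L(G)$ consists of those with positive edge weights and zero row sums, that is, the negatives of weighted Laplacians.

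The controllable subspace $\mathcal W(M)$ is the column space of $[H\ \ MH\ \cdots\ M^{n-1}H]$. It is the smallest $M$-invariant subspace containing every $e_\ell$.

**Definition** *(Dimension of SSC).* In the signed and Laplacian models, respectively,
$$\gamma(G)=\min_{M\in\mathcal M(G)}\dim\mathcal W(M),\qquad \gamma_{\mathcal L}(G)=\min_{M\in\mathcal L(G)}\dim\mathcal W(M).$$

Clearly $\gamma\le\gamma_{\mathcal L}$. The distance bound of [3] holds for $\gamma_{\mathcal L}$. It is stated for $\gamma$ in [1], but signed weights can violate it. For example, a 4-cycle with weights $1,1,1,-1$ and zero diagonal has $M^2=2I$. One leader then controls two dimensions, while the distance bound is three. We therefore keep the two models separate.

### B. Controllability Backbone Problem

**Definition** *(Backbone).* A set $E_B\subseteq E$ *guarantees dimension $d$* if $\gamma(G-F)\ge d$ for all $F\subseteq E\setminus E_B$. It is a *backbone* if it guarantees dimension $\gamma(G)$. In the Laplacian model, $\gamma_{\mathcal L}$ replaces $\gamma$.

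> **Problem 1** [1]. Compute a backbone with as few edges as possible.

> **Problem 2.** Does every network have a set of $o(n^2)$ edges that guarantees a fixed fraction of its dimension of SSC?

### C. Polynomial Responses

**Definition** *(Response).* A *response* of $M$ is a vector $x$ of real polynomials in $z$ such that
$$z\,x_v=\sum_{u\in V}M_{vu}x_u\qquad\text{for every follower }v. \tag{1}$$
We call (1) the *equation at $v$*. The degree of $x$ is the largest degree of an entry.

**Lemma II.1.** *Let $d=\dim\mathcal W(M)$.*

*(a) If $m=1$, there is a nonzero response of degree at most $d-1$. If $m=2$ and $a\in V$, there is a nonzero response of degree at most $2d-2$ with $x_a=0$.*

*(b) If $x^1,\dots,x^m$ are responses that are linearly independent over $\mathbb R(z)$, then $d\le\sum_j(1+\deg x^j)$.*

*Proof.* (a) Let $\chi$ be the characteristic polynomial of $M$ restricted to $\mathcal W(M)$. By the adjugate formula on that subspace, $x^j=\chi(z)(zI-M)^{-1}e_{\ell_j}$ is a polynomial vector of degree at most $d-1$. These vectors are responses and are independent over $\mathbb R(z)$. For $m=2$, take $x^1$ if $x^1_a=0$, and $x^2_ax^1-x^1_ax^2$ otherwise.

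(b) Put $X=[x^1\cdots x^m]$. Then $(zI-M)X=HQ$ for an $m\times m$ polynomial matrix $Q$, which is nonsingular because $X$ has rank $m$. Hence $(zI-M)^{-1}H=XQ^{-1}$.

If a real vector $f$ is orthogonal to all coefficient vectors of the $x^j$, then $f^\top(zI-M)^{-1}H=0$. Expanding in $1/z$ gives $f\perp\mathcal W(M)$. So $\mathcal W(M)$ lies in the span of those coefficient vectors. ∎

Attaching a *tail of length $D$* at a vertex $t_0$ means adding a path $(t_0,t_1,\dots,t_D)$ with $D$ new followers.

**Lemma II.2.** *Let $(t_0,\dots,t_D)$ be an induced path in which $t_1,\dots,t_D$ are followers. Let $x$ be a response of degree less than $D$ that vanishes at all neighbors of $t_1,\dots,t_D$ outside the path. Then $x$ vanishes on the whole path.*

*Proof.* Use the equations at $t_D,t_{D-1},\dots,t_1$ in turn. They show that $x_{t_{D-i}}$ is $x_{t_D}$ times a polynomial of degree exactly $i$. The case $i=D$ forces $x_{t_D}=0$. ∎

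## III. Boolean Formulas for Edge Failures

We now build a graph in which two eigenvalues serve as truth values. A formula encoded in the graph can inspect a large array of edges while using few vertices.

### A. Programs and Core Graphs

**Definition** *(Program).* A *program* is a CNF formula $\phi$ with distinguished *row variables* $r_1,\dots,r_h$ and *column variables* $c_1,\dots,c_k$, where $h\ge1$ and $k\ge0$. Every satisfying assignment must make exactly one row variable true. The size $|\phi|$ counts variables, clauses and literal occurrences.

The program *accepts* $F\subseteq[h]\times[k]$ if it has a satisfying assignment, with true row variable $r_i$, such that
$$c_j\text{ is true}\iff(i,j)\notin F\qquad\text{for all }j\in[k]. \tag{2}$$
Otherwise it *rejects* $F$. Thus, a program picks one row of an array and reads which entries in it have survived.

*Example:* Take the clause $r_1\vee\dots\vee r_h$ and, for $i<h$, the clauses
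$$\bar r_i\vee y_i,\qquad \bar y_i\vee y_{i+1},\qquad \bar y_i\vee\bar r_{i+1}.$$
The auxiliary variables $y_i$ can be chosen to satisfy these clauses precisely when exactly one $r_i$ is true. This is the sequential encoding of [13]. Let $k=h$ and add the clause $\bar c_1\vee\dots\vee\bar c_h$. The resulting program $\phi_h$ has size $O(h)$ and **accepts $F$ if and only if $F\neq\emptyset$.**

Let $\Lambda$ consist of both literals of every variable of $\phi$, together with one more complementary pair $\top,\bot$. Take two further symbols $p,q$, and put $P=\Lambda\cup\{p\}$ and $\sigma=|P|$.

**Definition** *(Core $K_\rho(\phi)$).* The *active* vertices are the elements $v\in P\cup\{q\}$ and a *mirror* $v^*$ of each. The only edges between active vertices are $(p,q)$ and $(p^*,q^*)$. There is one *test* vertex for each set below, adjacent to the members of that set:

- (T1) $\{v,v^*\}$, for each $v\in P$;
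- (T2) $\{p^*,v,\bar v\}$, for each complementary pair in $\Lambda$;
- (T3) $\{p^*,\bot\}\cup C$, for each clause $C$;
- (T4) $\{\bot,\bot^*,c_j^*,r_1,\dots,r_h\}$, for each $j\in[k]$. This test is called $\tau_j$.

Finally, a tail of length $\rho\ge0$ is attached at every test.

The edges $(r_i,\tau_j)$ form the set $S$ of *switch edges*, which we identify with $[h]\times[k]$. For fixed $\rho$, the core has $hk$ switch edges, but only $O(|\phi|)$ vertices and $O(|\phi|)$ other edges.

### B. Truth Assignments as Poles

Throughout this subsection, $K=K_\rho(\phi)$ and $F\subseteq S$. When counting poles of a rational function, we count distinct finite poles.

**Lemma III.1.** *Let $N\in\mathcal M(K-F)$, and let $b$ be a real vector with $b_{p^*}\ne0$ and $b_{q^*}=0$. If $\xi=(zI-N)^{-1}b$ vanishes outside the active vertices, then $\phi$ accepts $F$.*

*Proof.* The vector $b=\lim_{z\to\infty}z\xi$ also vanishes outside the active vertices. The row of $(zI-N)\xi=b$ at a test $\tau$ therefore reads $\sum_vN_{\tau v}\xi_v=0$. Since edge weights are nonzero, we obtain the following rule:

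$(\ast)$ No number is a pole of $\xi_v$ for exactly one neighbor $v$ of a test.

For $v\in\Lambda\cup\Lambda^*$, the function $\xi_v=b_v/(z-N_{vv})$ has at most one pole. On the other hand,
$$\xi_{p^*}=\frac{b_{p^*}(z-N_{q^*q^*})}{(z-N_{p^*p^*})(z-N_{q^*q^*})-N_{p^*q^*}^2}$$
has exactly two, because the denominator is negative at $z=N_{q^*q^*}$.

By (T2) and $(\ast)$, in each complementary pair one literal has one of these two poles and the other literal has the other. Let $\lambda$ be the pole of $\xi_\top$, and call a literal true if its pole is $\lambda$. This defines an assignment, and $\bot$ is false. By (T1), the mirror of a literal has the same pole as the literal.

Apply $(\ast)$ to $\lambda$ at a test (T3). The vertex $p^*$ has this pole and $\bot$ does not, so the clause contains a true literal. Hence $\phi$ is satisfied and exactly one $r_i$ is true.

The only possible neighbors of $\tau_j$ with pole $\lambda$ are $c_j^*$ and $r_i$. The first counts when $c_j$ is true, and the second counts when $(i,j)\notin F$. Rule $(\ast)$ now gives (2). ∎

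The next lemma uses symmetry to enforce all the tests through a single scalar function.

**Lemma III.2.** *Let $N\in\mathcal M(K-F)$, and let $b$ be a real vector supported on $P\cup P^*$ with $b_{p^*}\neq0$. If $b^\top(zI-N)^{-1}b$ has at most $\rho+1$ poles, then $\phi$ accepts $F$.*

*Proof.* Write $b=f^1+\dots+f^t$, where the $f^j$ are nonzero eigenvectors of $N$ with distinct eigenvalues $\lambda_j$. They are orthogonal, so
$$b^\top(zI-N)^{-1}b=\sum_{j=1}^t\frac{\|f^j\|^2}{z-\lambda_j}. \tag{3}$$
Thus $t\le\rho+1$. By Lagrange interpolation, each $f^j$ is a linear combination of $b,Nb,\dots,N^\rho b$.

The far end of each tail has distance $\rho+1$ from $P\cup P^*$, so $f^j$ vanishes there. The eigenvector equation then forces $f^j$ to vanish along the tail and at its test. Consequently $(zI-N)^{-1}b=\sum_jf^j/(z-\lambda_j)$ vanishes outside the active vertices, and Lemma III.1 applies. ∎

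For the converse, positive weights suffice. Put $b^\circ=\mathbf 1_P-\mathbf 1_{P^*}$.

**Lemma III.3.** *If $\phi$ accepts $F$, there are $N\in\mathcal M(K-F)$ with positive edge weights and a polynomial vector $\xi$ of degree one such that*
$$(zI-N)\xi=(z^2-1)\,b^\circ. \tag{4}$$
*The vector $\xi$ is supported on the active vertices and satisfies $\xi_{v^*}=-\xi_v$, $\xi_q=1$ and $\sum_{v\in P}\xi_v=\sigma z$.*

*Proof.* Fix an accepting assignment, with $\top$ true and $\bot$ false, and choose these values:

| $v$ | true literal | false literal | $p$ | $q$ |
|---|---|---|---|---|
| $\xi_v$ | $z+1$ | $z-1$ | $z$ | $1$ |
| $N_{vv}$ | $1$ | $-1$ | $0$ | $0$ |

Give $v^*$ the same diagonal entry as $v$ and the opposite value of $\xi$. Set all other entries of $\xi$ and of the diagonal to zero. Give weight $1$ to $(p,q)$, $(p^*,q^*)$ and the tail edges. Then (4) holds in every row except possibly at the tests. Literals come in complementary pairs, so $\sum_{v\in P}\xi_v=\sigma z$.

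It remains to choose positive weights with $\sum_vN_{\tau v}\xi_v=0$ at each test $\tau$.

- At (T1), use weights $1,1$.
- At (T2) and (T3), there are both true and false literals. Distribute a total weight of $1$ equally within each kind, and give $p^*$ weight $2$. The sum is $(z+1)+(z-1)-2z=0$.
- At (T4), give weight $1$ to $c_j^*$ and to each surviving switch edge. The multiples of $z+1$ cancel by (2). Give $\bot$ weight $2$. The coefficient of $z-1$ is now at least $1$, so a positive weight on $\bot^*$ cancels it. ∎

## IV. Networks without Sparse Backbones

We compare the core with a small reference path through a bridge. A long tail forces the bridge to be balanced unless the controllable subspace is large. When the bridge is balanced, the function (3) has few poles.

### A. One Leader and Signed Weights

**Definition** *(Network $G_1$).* Start with $K_1(\phi)$. Add a vertex $o$ adjacent to $P\cup P^*$ and a path $(w_0,w_1,w_2)$. Add a leader $\ell$ and a *detector* $t_0$, each adjacent to $o$ and $w_0$. Attach a tail of length $D\ge1$ at $t_0$.

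**Theorem IV.1.** *Let $F\subseteq S$. If $\phi$ accepts $F$, then $\gamma(G_1-F)\le4$. Otherwise, $\gamma(G_1-F)>D$.*

*Proof.* Suppose that $\phi$ accepts $F$. On the core, use $N$ and $\xi$ from Lemma III.3. Join $o$ to the core with weights $b^\circ$. Give $(w_0,w_1)$ weight $\sqrt{2\sigma}$, give $(t_0,w_0)$ weight $-1$, and give all other new edges weight $1$. All new diagonal entries are zero.

Extend $\xi$ by zero on the detector and its tail, and by
$$x_o=x_{w_0}=z^2-1,\qquad x_{w_1}=\sqrt{2\sigma}\,z,\qquad x_{w_2}=\sqrt{2\sigma},\qquad x_\ell=z^3-(2\sigma+1)z.$$
The equations in the core are (4). Those at $o$ and $w_0$ both read $z(z^2-1)=2\sigma z+x_\ell$. The one at $t_0$ reads $0=x_o-x_{w_0}$, and the rest are immediate. This is a response of degree three, so Lemma II.1(b) gives dimension at most $4$.

Conversely, suppose that $M\in\mathcal M(G_1-F)$ has $\dim\mathcal W(M)\le D$. Take a nonzero response $x$ of degree less than $D$. By Lemma II.2, it vanishes on the detector and its tail. The equation at $t_0$ then makes $x_{w_0}$ a nonzero constant multiple of $x_o$.

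Let $N$ be the core block of $M$, and let $b$ be the vector of weights from $o$ to the core. The core part of $x$ equals $x_o(zI-N)^{-1}b$. Similarly, $x_{w_1}$ and $x_{w_2}$ equal $x_{w_0}$ times rational functions with at most two poles.

If $x_o$ were zero, all follower entries would vanish, and the equation at $o$ would give $x_\ell=0$. Hence $x_o\ne0$. The equation at $w_0$ now shows that $x_\ell/x_o$ has at most two poles. The equation at $o$ gives
$$b^\top(zI-N)^{-1}b=z-M_{oo}-M_{o\ell}\,x_\ell/x_o.$$
By Lemma III.2 with $\rho=1$, the program accepts $F$. ∎

### B. Two Leaders and Laplacian Weights

With positive weights, cancellation must come from opposite inputs at two leaders. The tails must also be close to the leaders, because of the distance bound. A vertex adjacent to all others achieves this.

**Definition** *(Network $G_2$).* Start with $K_3(\phi)$ and proceed as follows.

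1. Add a vertex $o$ adjacent to $P$, a path $(w_0,w_1,w_2)$, a vertex $s$ adjacent to $o$ and $w_0$, and a leader $\ell$ adjacent to $s$.
2. Add a mirror copy of these six vertices and their edges. Thus $o^*$ is adjacent to $P^*$, and $\ell^*$ is the second leader.
3. Add three detectors, adjacent to $\{o,o^*\}$, $\{o,w_0^*\}$ and $\{o^*,w_0\}$, respectively.
4. Let $A$ consist of the active vertices together with $o,w_0,w_1,w_2$ and their mirrors. Add a vertex $g$ adjacent to $A$.
5. Attach a tail of length at least $D\ge1$ at $g$ and at each detector.
6. Add a vertex $a$ adjacent to every other vertex.

**Theorem IV.2.** *Let $F\subseteq S$. If $\phi$ accepts $F$, then $\gamma(G_2-F)\le\gamma_{\mathcal L}(G_2-F)\le8$. Otherwise, $\gamma_{\mathcal L}(G_2-F)\ge\gamma(G_2-F)>D/2$.*

*Proof.* We begin with the lower bound. Suppose that $M\in\mathcal M(G_2-F)$ has $\dim\mathcal W(M)\le D/2$. Lemma II.1(a) provides a nonzero response $x$ of degree less than $D$ with $x_a=0$. By Lemma II.2, it vanishes at $g$, at the detectors and on their tails.

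The detector equations make $x_{o^*}$, $x_{w_0}$ and $x_{w_0^*}$ nonzero constant multiples of $x_o$. Write $x_{o^*}=\alpha x_o$. Let $N$ be the core block of $M$, and define $b_v=M_{vo}+\alpha M_{vo^*}$ on the core. Then $b$ is supported on $P\cup P^*$ and $b_{p^*}\ne0$. The core part of $x$ is $x_o(zI-N)^{-1}b$.

If $x_o=0$, then $x$ vanishes on the core and on both reference paths. The equations at $o,o^*,s,s^*$ then give $x=0$. Hence $x_o\ne0$.

As before, the equations on the reference paths show that $x_s/x_o$ and $x_{s^*}/x_o$ each have at most two poles. Add $\alpha$ times the equation at $o^*$ to the equation at $o$, and divide by $x_o$:
$$b^\top(zI-N)^{-1}b=(z-M_{oo})+\alpha^2(z-M_{o^*o^*})-M_{os}\frac{x_s}{x_o}-\alpha M_{o^*s^*}\frac{x_{s^*}}{x_o}.$$
The right side has at most four poles. By Lemma III.2 with $\rho=3$, the program accepts $F$.

For the upper bound, suppose that $\phi$ accepts $F$, and take $N,\xi$ from Lemma III.3. We construct $M\in\mathcal L(G_2-F)$ and two responses.

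*Weights.* Put $Y=V\setminus\{\ell,\ell^*,s,s^*,a\}$ and $\mu=2(|Y|-3)/5>0$. Use the edge weights of $N$ on the core. Assign the following weights, and the same weights to the mirror edges, with $a^*=a$:

| Edge | $(w_0,w_1)$ | $(s,o),(s,w_0)$ | $(a,o),(a,w_0),(a,\ell)$ | $(\ell,s)$ | $(a,s)$ |
|---|---|---|---|---|---|
| Weight | $\sqrt\sigma$ | $1/4$ | $1/2$ | $2$ | $\mu$ |

All remaining edges have weight $1$, except those between $g$ and $A$. For these, set $N_{vv}=0$ when $v$ is outside the core, and put
$$M_{vg}=\kappa-N_{vv}-\sum_{u\ne v,g}M_{vu}\qquad(v\in A). \tag{5}$$
Choose $\kappa$ large enough that these weights are positive. Define the diagonal by zero row sums. Then $M\in\mathcal L(G_2-F)$, and $M_{vv}=N_{vv}-\kappa$ for $v\in A$.

*First response.* Let $x_v=1$ on $Y$, and let
$$x_a=1+z,\qquad x_s=x_{s^*}=1+2z,\qquad x_\ell=x_{\ell^*}=1+(3+\mu/2)z+z^2.$$
Since row sums vanish, (1) reads $zx_v=\sum_{u\ne v}M_{vu}(x_u-x_v)$. At $o$, $w_0$ and their mirrors, the right side is $z/2+2z/4=z$. Elsewhere in $Y$ it is also $z$. At $s$ and $s^*$, it is
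$$2\big((1+\mu/2)z+z^2\big)-\mu z-z=z+2z^2.$$
At $a$, it is
$$\big((2+\mu/2)z+z^2\big)+2\mu z-(|Y|-2)z=z+z^2.$$
So $x$ is a response of degree two.

*Second response.* Put $\hat z=z+\kappa$. Let $x'=\xi(\hat z)$ on the core, and let
$$x'_o=x'_{w_0}=\hat z^2-1,\qquad x'_{w_1}=\sqrt\sigma\,\hat z,\qquad x'_{w_2}=\sqrt\sigma,\qquad x'_s=4\big(\hat z^3-(\sigma+1)\hat z\big).$$
Define $x'_\ell$ by the equation at $s$; it has degree four. Give mirrors the opposite values, and set all remaining entries to zero.

The core equations follow from (4). The diagonal entries at inactive core vertices play no role, since $x'$ vanishes there. The equations at $o$ and $w_0$ both read $\hat z(\hat z^2-1)=\sigma\hat z+x'_s/4$, and those at $w_1,w_2$ are immediate. The equations at the mirrors of $o,w_0,w_1,w_2,s$ follow by changing signs. At the detectors and at $a$, the terms cancel in pairs. On the tails, all terms are zero.

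Only the equation at $g$ remains. We have $\mathbf 1^\top M=0$ and $\mathbf 1^\top x'=0$, so the entries of $(zI-M)x'$ sum to zero. Its entries at the two leaders are opposite, and its entries at all followers other than $g$ vanish. Its entry at $g$ therefore vanishes too.

At the leaders, $x$ has equal nonzero entries and $x'$ has opposite nonzero entries. The two responses are thus independent over $\mathbb R(z)$. Lemma II.1(b) gives $\dim\mathcal W(M)\le3+5=8$. ∎

For $k\ge1$, any family of subsets of $[k]$ is the accepted family of a program with one row: use the clause $r_1$ and one clause to exclude each nonmember. The sets of switch edges whose failure causes a collapse can therefore form an arbitrary family.

### C. The Main Result

**Theorem IV.3.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $n$, there are connected networks of the following two kinds. Each has $n$ vertices and a set $S$ of $\Omega(n^2)$ edges with $|E\setminus S|=O(n)$.*

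*(a) There is one leader, $\gamma(G)\ge(1-\varepsilon)n$, and $\gamma(G-F)\le4$ for every nonempty $F\subseteq S$.*

*(b) There are two leaders, $\gamma_{\mathcal L}(G)\ge n/10$, and $\gamma_{\mathcal L}(G-F)\le8$ for every nonempty $F\subseteq S$.*

*In particular, an edge set that guarantees dimension $5$ in (a), or dimension $9$ in (b), contains all of $S$. The constant in $\Omega(n^2)$ depends on $\varepsilon$ in (a).*

*Proof.* Use the program $\phi_h$. It rejects only the empty set, has size $O(h)$ and gives $h^2$ switch edges.

For (a), choose $h=\Theta(\varepsilon n)$ so that $G_1$ has at most $\varepsilon n$ vertices outside its long tail. Put all remaining vertices in that tail and apply Theorem IV.1.

For (b), choose $h=\Theta(n)$ so that $G_2$ has at most $n/10$ vertices outside its four long tails. Divide the remaining vertices among those tails, each of length at least $n/5$, and apply Theorem IV.2. ∎

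This answers Problem 2 negatively in both models. The failures need not be adversarial. Protect any $o(n^2)$ edges of these networks, and let every other edge fail independently with probability $n^{-3/2}$. With probability tending to one, the failed edges form a nonempty subset of $S$, and the collapse occurs.

## V. Minimum Backbones

We now turn to Problem 1. This requires networks whose dimension is known exactly.

### A. Networks of Dimension $4$ and $n-1$

Let $G_3$ be $K_1(\phi)$ with a single new leader $\ell$ adjacent to $P\cup P^*$.

**Proposition V.1.** *We have $\gamma(G_3)\le4$. For $F\subseteq S$, we have $\gamma(G_3-F)\le3$ if and only if $\phi$ accepts $F$.*

*Proof.* Let $N$ be the core block of $M$, and let $b$ be the vector of weights from the leader to the core. Then
$$\mathcal W(M)=\operatorname{span}\{e_\ell\}\oplus\operatorname{span}\{b,Nb,N^2b,\dots\}. \tag{6}$$
The dimension of the second summand is the number of poles in (3). So dimension at most $3$ implies acceptance, by Lemma III.2. Conversely, if $F$ is accepted, extend $\xi$ from Lemma III.3 by $x_\ell=z^2-1$, with $b=b^\circ$. This is a response of degree two.

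To show $\gamma(G_3)\le4$, we build a response of degree three. Every $v\in P\cup P^*$ receives $x_v=z^2-1$, diagonal entry zero, and weight $1$ to the leader. Put $x_\ell=z^3-(\kappa+1)z$, where $\kappa$ is large. The equation at such a $v$ holds if its follower neighbors contribute a total of $\kappa z$.

For a test $\tau$ with leaf $\tau'$, let $\omega_\tau$ be the total weight from $\tau$ to active vertices. Put $\theta=1/2$ for the test on $\{p,p^*\}$ and $\theta=0$ for all others. Set
$$N_{\tau\tau}=-N_{\tau'\tau'}=\theta,\qquad N_{\tau\tau'}=\sqrt{1-\theta^2},\qquad x_\tau=\omega_\tau(z+\theta),\qquad x_{\tau'}=\omega_\tau\sqrt{1-\theta^2}.$$
Also set $N_{qq}=-1$ and $x_q=N_{pq}(z-1)$, and likewise for $q^*$. The equations at all tests, their leaves, $q$ and $q^*$ then hold.

Give weight $1$ to the edges from tests (T2)–(T4) to active vertices. Their contribution at $v$ is $\eta_vz$ for some constant $\eta_v$. A test (T1) with weights $\alpha,\alpha'$ contributes $B_v(z+\theta)$ at $v$ and $B_{v^*}(z+\theta)$ at $v^*$, where
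$$B_v=\alpha(\alpha+\alpha'),\qquad B_{v^*}=\alpha'(\alpha+\alpha').$$
Any positive pair is attained, by taking $(\alpha,\alpha')=(B_v,B_{v^*})/\sqrt{B_v+B_{v^*}}$.

For literals and their mirrors, choose $B_v=\kappa-\eta_v$. For $p$, choose $B_p=\frac23(\kappa-\eta_p)$ and $N_{pq}^2=B_p/2$. The total contribution at $p$ is
$$\eta_pz+B_p(z+\tfrac12)+\tfrac12B_p(z-1)=\kappa z.$$
Treat $p^*$ in the same way. Lemma II.1(b) completes the proof. ∎

Let $G_4$ be obtained from $K_0(\phi)$ as follows. For each $v\in\Lambda$, add a test (T5) adjacent to $\{v,p^*,q,q^*\}$. Add a vertex $g$ adjacent to all active vertices. The leaders are $g$ and all the tests.

**Proposition V.2.** *Let $G_4$ have $n$ vertices, and let $F\subseteq S$. Both $\gamma(G_4-F)$ and $\gamma_{\mathcal L}(G_4-F)$ equal $n-2$ if $\phi$ accepts $F$, and $n-1$ otherwise.*

*Proof.* For $M\in\mathcal M(G_4-F)$, the space $U=\mathcal W(M)^\perp$ is $M$-invariant and vanishes at the leaders. In particular, $(Mf)_\tau=0$ for every $f\in U$ and every test $\tau$.

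Suppose that $f\in U$ vanishes at $p^*$ and $q^*$. Then so does $Mf$. Applying (T1) to both vectors gives $f_p=(Mf)_p=0$, and hence $f_q=0$. Tests (T5) and (T1) now give $f=0$. Therefore $\dim U\le2$.

If equality holds, some $b\in U$ has $b_{p^*}=1$ and $b_{q^*}=0$. The vector $(zI-M)^{-1}b$ is supported on the active vertices. Lemma III.1, applied to the core block, shows that $\phi$ accepts $F$. This proves both lower bounds.

For the upper bounds, we first find matrices $N$ with positive edge weights on the graph without $g$, together with eigenvectors supported on the active vertices.

- For any $F$, let $f$ be $1$ on $P\cup\{q\}$ and $-1$ on the mirrors. Every test has neighbors of both signs, so positive weights can make $(Nf)_\tau=0$. The diagonal can then be chosen so that $Nf=0$.
- For accepted $F$, take $N,\xi$ from Lemma III.3. Give (T5) the weights $1,1,1,2$ if $v$ is true and $1,1,2,1$ otherwise, in the listed order. Then (4) still holds, so $\xi(1)$ and $\xi(-1)$ are eigenvectors with different eigenvalues.

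All these eigenvectors have entry sum zero. Add $g$ using (5), with $A$ the set of active vertices, and impose zero row sums. Each eigenvector equation survives in every row other than $g$, with its eigenvalue shifted by $-\kappa$. Summing the rows shows that it also holds at $g$. We obtain one, respectively two, independent eigenvectors that vanish at the leaders and hence lie in $U$. ∎

### B. Worst-Case Size

**Theorem V.3.** *In the signed model:*

*(a) If $\gamma(G)\le3$ or $\gamma(G)=n$, a minimum backbone has exactly $\gamma(G)-m$ edges.*

*(b) There is an absolute constant $c>0$ with the following property. For all large $n$ and every $d$ with $4\le d\le n-1$, some $n$-vertex network, not necessarily connected, has $\gamma(G)=d$ and no backbone with fewer than $cn^2$ edges.*

*Proof.* (a) A graph with $t$ edges connects at most $m+t$ vertices to the leaders. Thus every backbone has at least $\gamma(G)-m$ edges.

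For the upper bound, the case $\gamma(G)=n$ is known. The leaders then form a zero forcing set [2], and the $n-m$ forcing edges form a backbone [1], [4]. If $\gamma(G)=m$, no edge is needed. If $\gamma(G)=m+1$, there is a leader-follower edge, and any such edge suffices.

The remaining case is $m=1$ and $\gamma(G)=3$. Let $Z$ be the neighborhood of $\ell$. Suppose that no follower outside $Z$ has exactly one neighbor in $Z$. We could then take $b=\mathbf 1_Z$ in (6) and choose signed weights and a diagonal with $Nb=0$, giving $\gamma(G)\le2$.

Hence some follower $w\notin Z$ has a unique neighbor $v\in Z$. In every subgraph containing $(\ell,v)$ and $(v,w)$, the vectors $e_\ell,Me_\ell,M^2e_\ell$ form a nonsingular triangular matrix in rows $\ell,v,w$. These two edges form a backbone.

(b) Build $G_3$ and $G_4$ from $\phi_h$, with $h=\Theta(n)$ and at most $n/2$ vertices each. By Propositions V.1 and V.2, every backbone of either network contains all $h^2$ switch edges.

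Pad to $n$ vertices with isolated leaders and isolated followers. An isolated leader adds one to the dimension of every subgraph, and an isolated follower adds nothing. From $G_3$ we obtain every $d\in[4,n/2]$. From $G_4$ we obtain every $d\in[n/2,n-1]$. ∎

Thus the linear bound for fully controllable networks fails as soon as one dimension is missing. By Proposition V.2, dimension $n-1$ can also require quadratically many edges in the Laplacian model.

### C. Computational Complexity

**Theorem V.4.** *(a) Deciding whether a network has a backbone of at most a given size is $\Sigma_2^p$-hard. This holds in the signed model with one leader and $\gamma=4$. It also holds in the Laplacian model with $\gamma_{\mathcal L}=n-1$ and an unrestricted number of leaders.*

*(b) Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a backbone within a factor $n^{2-\varepsilon}$ of the minimum in the signed model, even with one leader and $\gamma=4$.*

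*Proof.* (a) Given a CNF formula $\psi(\alpha,\alpha')$ with $\alpha\in\{0,1\}^t$ and $t\ge1$, it is $\Sigma_2^p$-complete to decide whether $\psi(\alpha,\cdot)$ is unsatisfiable for some $\alpha$ [14]. We pass through an implicitly described hitting set problem; see [15] for related problems.

Let $X=[t]\times\{0,1\}$. Let $\mathcal F$ consist of the pairs $\{(i,0),(i,1)\}$ and of the sets $\{(i,1-\alpha_i):i\in[t]\}$ for which $\psi(\alpha,\cdot)$ is satisfiable. Let $\eta$ be the least size of a set meeting every member of $\mathcal F$.

The pairs force $\eta\ge t$. A set of size $t$ that meets all pairs has the form $\{(i,\alpha_i):i\in[t]\}$. It meets all other members exactly when $\psi(\alpha,\cdot)$ is unsatisfiable. Thus $\eta=t$ exactly on yes-instances.

Build a program with $h$ rows and with columns indexed by $X\times[h]$. Besides selecting one row, it requires that
$$\{\omega\in X:\ c_{(\omega,j)}\text{ is false for some }j\}$$
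contain a member of $\mathcal F$. With $\alpha,\alpha'$ as auxiliary variables, this condition has a circuit of size $O(ht+|\psi|)$. Introducing a variable for each gate gives a program of the same order of size. It rejects $\emptyset$. Apply either $G_3$ or $G_4$ to it.

If $E_B$ is a backbone, the program must reject $S\setminus E_B$. In each row, the elements $\omega$ whose $h$ switch edges all belong to $E_B$ must therefore meet every member of $\mathcal F$. Hence $|E_B|\ge\eta h^2$.

Conversely, take all non-switch edges and the $\eta h^2$ switch edges associated with a minimum hitting set. The program rejects every subset of the remaining edges, so this is a backbone.

Choose $h$ to be a sufficiently large multiple of $|\psi|$, so that there are fewer than $h^2$ non-switch edges. A backbone with fewer than $(t+1)h^2$ edges then exists exactly when $\eta=t$.

(b) Turn a CNF formula $\psi$ into a program $\psi'$ with no columns by adding a new row variable as a unit clause. It accepts $\emptyset$ exactly when $\psi$ is satisfiable. Build the networks $G_3$ for $\psi'$ and for $\phi_h$, and identify their leaders. Call the result $G$.

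The responses in Proposition V.1 have leader entries $z^2-1$ and $z^3-(\kappa+1)z$, where any large $\kappa$ is allowed. Responses of the same type on the two cores can therefore be joined. By projection in (6), the controllable dimension is at least that of either part. Since $\phi_h$ rejects $\emptyset$, we get $\gamma(G)=4$.

If $\psi$ is satisfiable, deleting any switch edge gives dimension at most $3$. Every backbone then has at least $h^2$ edges. If $\psi$ is unsatisfiable, the $O(|\psi|)$ edges of the first part form a backbone.

Take $h=|\psi|^{\lceil2/\varepsilon\rceil}$. Then $n=\Theta(h)$, and the ratio between the two cases exceeds $n^{2-\varepsilon}$ for large inputs. ∎

## VI. Comparison and Sharpness

The exponent in Theorem V.4(b) is optimal, since $E$ is always a backbone. In Theorem IV.3, both the number of indispensable edges and the factor of collapse have the largest possible order. The next observation, a consequence of known results, shows that $\varepsilon$ cannot tend to zero while $|S|$ stays quadratic.

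**Proposition VI.1.** *Every network satisfies $|E|<2n\,(m+n-\gamma(G))$.*

*Proof.* Put $k=m+n-\gamma(G)$, and suppose that $|E|\ge2kn$. By Mader's theorem, a graph of average degree at least $4k$ has a $(k+1)$-connected subgraph [16, Thm. 1.4.3].

Colin de Verdière's parameter $\nu$ is minor-monotone and is at most the maximum nullity over $\mathcal M(G)$ [17]. It is also at least the vertex connectivity [18]. Hence some $M\in\mathcal M(G)$ has nullity at least $k+1$.

The kernel vectors that vanish at the leaders form a space of dimension at least $k+1-m=n-\gamma(G)+1$. This space is orthogonal to $\mathcal W(M)$, a contradiction. ∎

The same bound shows that quadratic backbones at $\gamma=n-1$ require linearly many leaders, as in $G_4$. The table compares our constructions, built from $\phi_h$, with the fully controllable case.

| Network | Model | Leaders | Dimension | After one switch edge fails | Minimum backbone |
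|---|---|---|---|---|---|
| Zero forcing [1] | both | $m$ | $n$ | not applicable | $n-m$ |
| $G_1$ | signed | $1$ | $\ge(1-\varepsilon)n$ | $\le4$ | $\Theta(n^2)$ |
| $G_2$ | both | $2$ | $\ge n/10$ | $\le8$ | $\Theta(n^2)$ |
| $G_3$ | signed | $1$ | $4$ | $\le3$ | $\Theta(n^2)$ |
| $G_4$ | both | $\Theta(n)$ | $n-1$ | $n-2$ | $\Theta(n^2)$ |

These results also limit the approach of preserving a lower bound. Suppose that a lower bound on $\gamma_{\mathcal L}$ can always be preserved by protecting $o(n^2)$ edges. On the networks of Theorem IV.3(b), some switch edge is unprotected once $n$ is large. The bound must then be at most $8$, although the true dimension is at least $n/10$.

## VII. Conclusion

The dimension of strong structural controllability cannot always be secured by a sparse edge set. With one leader and signed weights, or two leaders and Laplacian weights, almost every edge of a dense network can be needed to prevent a collapse from linear to constant dimension. In the signed model, backbones of linear size are assured only for dimensions at most three and for full controllability.

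These are worst-case statements, and sparse backbones may still exist for random or geometric networks. Our constructions also rely on exact coincidences among weights, as the definition of SSC permits. Two natural next steps are to identify graph classes that exclude this behavior and to study backbones when the weights are confined to known intervals.
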